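# GLOBAL CONVERGENCE OF BARRIER-PROJECTION TRAJECTORIES IN SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quadratic space transformation and the stable gradient projection method associate a system of ordinary differential equations with a linear semidefinite programming problem. Suppose that the constraint matrices are linearly independent and that the problem has a strictly feasible point and an optimal solution. We prove that from every positive definite starting point, feasible or not, the trajectory exists for all time and converges to a primal-dual optimal pair. Nondegeneracy, strict complementarity, uniqueness and boundedness of the solution set are not assumed. The proof rests on a general theorem: gradient trajectories of a polynomial, free or subject to polynomial equality constraints that are regular along the trajectory, lie in a Hardy field and therefore do not oscillate. All results concern continuous time.

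## 1 INTRODUCTION

Evtushenko and Zhadan [9] write the slack vector of a dual linear program as the image of a surjective map and apply a stable gradient projection method in the new variables. For the quadratic transformation they prove local exponential convergence to a unique nondegenerate solution. For a class of problems with a feasible start they also prove non-local convergence, using a Lyapunov function of entropy type. Entropy arguments have since removed the nondegeneracy assumption for continuous methods in linear programming [1], [17].

For a matrix inequality the quadratic transformation is the Burer–Monteiro factorization [7]. Barrier-projection methods were extended to this case in [4], [18], where local convergence is proved under nondegeneracy assumptions. Global results for the factorized problem describe its second-order critical points. They require regular equality constraints on the whole factorized feasible set [6], [15], or generic data [8]. In a degenerate problem this set has singular points. Near them the multipliers can be unbounded, so a trajectory might stop at a non-optimal point or cease to exist. The related affine scaling method can indeed converge to a non-optimal point of a semidefinite program [16]. The entropy argument does not carry over, because the eigenvectors of the slack matrix rotate.

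We prove global convergence without any nondegeneracy assumption. To control the rotation we show that constrained gradient trajectories of polynomials do not oscillate. In the unconstrained autonomous case this is the polynomial form of the finiteness, or non-oscillation, conjecture for gradients. That conjecture strengthens Thom's gradient conjecture, which was proved by Kurdyka, Mostowski and Parusiński [14]. Non-oscillation is known on surfaces with an isolated singularity [12], and there are partial results in dimension three [11]. We know of no earlier proof in arbitrary dimension.

Three ideas are borrowed. Desingularizing functions come from [13]. Critical values on spheres and control functions come from [14]. The last step uses a theorem of Aschenbrenner, van den Dries and van der Hoeven on maximal Hardy fields [2], [3].

In Section 2 we describe the methods and state the results. Section 3 contains auxiliary facts. In Section 4 we show that a gradient trajectory has a leading term, and in Section 5 that it lies in a Hardy field. Non-local convergence is proved in Section 6.

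## 2 BASIC APPROACH AND MAIN RESULTS

Let $\mathbb S^n$, $\mathbb S^n_+$ and $\mathbb S^n_{++}$ be the sets of symmetric, positive semidefinite and positive definite matrices. Consider the problem

$$\text{minimize } \langle C,X\rangle \ \text{ subject to } \ \mathcal AX=b,\quad X\in\mathbb S^n_+, \tag{2.1}$$

where $\mathcal A:\mathbb S^n\to\mathbb R^m$ is linear, and its dual

$$\text{maximize } b^\top u \ \text{ subject to } \ C-\mathcal A^*u\in\mathbb S^n_+. \tag{2.2}$$

We impose one condition.

- $\mathbf C$. *The map $\mathcal A$ is surjective, and (2.2) has a strictly feasible point and an optimal solution $u_*$.*

By duality, (2.1) then has a solution $X_*$ and the optimal values coincide.

Introduce a slack matrix $V=\frac14WW^\top$ and the residual $Y=V+\mathcal A^*u-C$. Write $V\circ X=\frac12(VX+XV)$. The stable gradient projection method in the variables $(\sqrt\gamma\,u,W)$ takes the form

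$$\gamma\frac{du}{dt}=b-\mathcal AX,\qquad \frac{dV}{dt}=-V\circ X,\qquad \frac{dY}{dt}=-\tau Y. \tag{2.3}$$

Here $\gamma\ge0$ and $\tau>0$. For $V\in\mathbb S^n_{++}$ the operator $X\mapsto V\circ X$ is positive definite, so (2.3) determines $\dot u$, $\dot V$ and the multiplier $X$ as rational functions of $(u,V)$. For diagonal matrices, $\gamma=1$ gives system (2.10) of [9], and $\gamma=0$ gives the methods of Section 3 of [9], in both cases with the quadratic transformation.

**Theorem 1.** *Let condition $\mathbf C$ hold. For arbitrary $u_0\in\mathbb R^m$ and $V_0\in\mathbb S^n_{++}$ the solution of (2.3) has the following properties:*

1. *It exists for all $t\ge0$, and $V(t)\in\mathbb S^n_{++}$.*
2. *The vector $u(t)$ converges to a point $u_\infty$ in the relative interior of the optimal set of (2.2), and $V(t)\to C-\mathcal A^*u_\infty$.*
3. *The matrix $X(t)$ converges to an optimal solution of (2.1).*
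4. *The error $|b^\top(u_*-u(t))|$ is integrable on $[0,\infty)$ and is $o(1/t)$.*

**Corollary 1.** *Let $\mathcal A$ be surjective, and let (2.1) have a positive definite feasible point and an optimal solution. Consider the primal method*

$$\frac{dX}{dt}=-X\circ(C-\mathcal A^*u),\qquad \mathcal A\big(X\circ(C-\mathcal A^*u)\big)=\tau(\mathcal AX-b).$$

*From every $X_0\in\mathbb S^n_{++}$ its solution exists for all $t\ge0$, and $X(t)$, $u(t)$ converge to optimal solutions of (2.1), (2.2).*

**Proof.** Parametrize the affine set $\mathcal AX=b$. Then (2.1) takes the form (2.2), with slack $X$ and multiplier $C-\mathcal A^*u$. Apply Theorem 1 with $\gamma=0$. $\Box$

For feasible $X_0$ this method is the Riemannian gradient flow of the Burer–Monteiro problem, started at an invertible factor. We make no claim about discrete versions with a fixed step.

A *Hardy field* is a field of germs at $t=+\infty$ of real functions which is closed under differentiation. Each of its elements is eventually monotone and of constant sign. Maximal Hardy fields exist by Zorn's lemma. We fix one and call it $H$.

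**Theorem 2.** *Let $F,G_1,\dots,G_l$ be polynomials in $y\in\mathbb R^d$ with coefficients in $H$, where $l\ge0$. Let $z(t)$ be a $C^1$ curve such that, for all large $t$, we have $G_i(t,z)=0$, the gradients $\nabla G_i(t,z)$ are linearly independent, and*

$$\frac{dz}{dt}+\nabla F(t,z)\in\operatorname{span}\{\nabla G_1(t,z),\dots,\nabla G_l(t,z)\}. \tag{2.4}$$

*Then the coordinates of $z$ belong to $H$.*

The curve may be unbounded, and it may approach points where the gradients become dependent. Every polynomial in $z(t)$ belongs to $H$ and so has eventually constant sign. This gives the following consequence.

**Corollary 2.** *Let a gradient trajectory of a real polynomial, in $\mathbb R^d$ or on a set of regular points of polynomial equality constraints, be defined for all large $t$. Then for every semialgebraic set the trajectory eventually stays inside it or eventually stays outside it.*

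## 3 GRADIENT SYSTEMS OVER A HARDY FIELD

In an ordered field containing $\mathbb R$ we write $a\preceq b$ if $|a|\le N|b|$ for some real $N$. We write $a\prec b$, or $a=o(b)$, if $N|a|\le|b|$ for all real $N$. Further, $a\asymp b$ means $a\preceq b\preceq a$, and $a\sim b$ means $a-b\prec b$. An element is *bounded* if $a\preceq1$. The letter $N$ denotes positive real constants. A Nash function is a smooth semialgebraic function.

The field $H$ contains $\mathbb R(t)$, is real closed, and is closed under exponentiation and integration. Put $a^\dagger=a'/a$. Every element of $H$ has the form $a^\dagger$. Let $\mathcal I$ be the set of integrable germs in $H$. It is a convex subgroup, stable under multiplication by bounded elements. In a formula, $\mathcal I$ stands for an unspecified element, or vector of elements, of this set. Monotonicity and l'Hôpital's rule give

$$a\preceq1\Rightarrow a'\in\mathcal I,\qquad a\prec b\iff b^\dagger-a^\dagger>\mathcal I,\qquad a\preceq b\not\asymp1\Rightarrow a'\preceq b'.$$

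A valued differential field is *asymptotic* if $a\prec b\iff a'\prec b'$ for all nonzero $a,b\prec1$. An extension of $H$ is *immediate* if each of its nonzero elements is $\sim$ an element of $H$. We need the following result.

**Theorem A** ([3] and [2, Theorem 14.0.2]). *A maximal Hardy field has no proper immediate asymptotic extension which is differentially algebraic over it.*

We also use definable choice and three standard facts of semialgebraic geometry [5].

- *Transfer.* A first-order statement about the ordered field $H$, with parameters, holds if and only if it holds in $\mathbb R$ for all large $t$ when the parameters are evaluated at $t$.
- *Uniformity.* If all values of a semialgebraic function are bounded, then so is the supremum of their absolute values. The same holds with "in $\mathcal I$" in place of "bounded". Indeed, some absolute value is at least half of the supremum.
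- *Families* [5, Section 8.10]. A Nash function depends smoothly on generic values of its parameters. Thus a Nash function $g$ over $H$ is a $C^1$ function of $(t,y)$ for large $t$, and $\partial_tg$ is semialgebraic over $H$.

Let $M$ be the set where all $G_i$ vanish and have independent gradients. On $M$ define a vector $\Phi(y)$ by the conditions $\Phi+\nabla F\in\operatorname{span}\nabla G_i$ and $\partial_tG_i+\nabla G_i\cdot\Phi=0$. Then (2.4) reads $\dot z=\Phi(z)$. The derivative of $g$ along the trajectory is the value of the semialgebraic function $\Gamma g=\partial_tg+\nabla g\cdot\Phi$.

Let $y$ be a point of $M$ over a real closed extension of $H$, and let $D$ be a derivation of that extension which agrees with $'$ on $H$. Differentiating $G_i(y)=0$ shows that $\Phi-Dy$ is tangent to $M$. Moreover,

$$\Gamma g(y)=D(g(y))+\nabla g\cdot(\Phi-Dy),\qquad \nabla F\cdot v=-\Phi\cdot v\ \text{ for tangent } v. \tag{3.1}$$

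We shall prove inequalities for $\Gamma g$ at such points and transfer them to the trajectory.

For $a\in H^d$ and $h\in H$, $h>0$, the curve $(z-a)/h$ again satisfies the hypotheses of Theorem 2. The new objective, written in the old variable, is

$$h^{-2}\Big(F(y)+a'\cdot(y-a)+\tfrac12h^\dagger|y-a|^2\Big). \tag{3.2}$$

The first lemma is a form of the inequality of [13].

**Lemma 1.** *Let $f$, $e\ge0$ and a vector function $\zeta$ be semialgebraic on a set $S$ over a real closed field $K\supseteq\mathbb R$. Suppose that $|\zeta|\le\rho$, where $\rho>0$, and that $|df|\le e\,|d\zeta|$ along semialgebraic curves in $S$. Then there are a nonempty finite set $\Sigma\subset K$ and a nondecreasing semialgebraic function $\Psi:K\to[0,N]$, Nash outside $\Sigma$, whose derivative $\psi$ satisfies*

$$\psi(a)\le N/\operatorname{dist}(a,\Sigma),\qquad \rho\,e\,\psi(f)\ge1\ \text{ where } f\notin\Sigma.$$

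*In particular, $\operatorname{dist}(f,\Sigma)\le N\rho e$ on $S$.*

**Proof.** For $a\in f(S)$ let $m(a)=\inf\{e:f=a\}$. Choose a point $y_\epsilon(a)\in f^{-1}(a)$, semialgebraically in $(a,\epsilon)$, with $e\le2m(a)$ if $m(a)>0$ and with $e\le\epsilon$ otherwise. The coordinates of $\zeta(y_\epsilon(a))$ are piecewise continuous and monotone in $a$, and the number of pieces is bounded independently of $\epsilon$. Their variations over these pieces therefore add up to at most $N\rho$.

Since $1\le e\,|d\zeta/da|$, taking $\epsilon$ small shows that $m$ cannot vanish on an interval. Now fix $\epsilon$, and let $\rho\Psi(a)/2$ be the sum of these variations up to $a$. Then $\rho\psi\ge1/m$ outside a finite set $\Sigma$. Enlarge $\Sigma$ so that $\psi$ is Nash and monotone between its points. The upper bound for $\psi$ then follows from $0\le\Psi\le N$. $\Box$

A *cut* of $K$ is a partition of its positive elements into sets $L<U$, both stable under multiplication by positive reals. One of them may be empty. A *neighborhood* of the cut is an interval $(h_-,h_+)$ with $h_-\in L$, $h_+\in U$. We put $h_-=0$ if $L$ is empty and $h_+=\infty$ if $U$ is empty.

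The germs at the cut of semialgebraic functions of $r$ form a real closed field $K\langle r\rangle$. A first-order statement holds in this field if it holds at points arbitrarily close to the cut, and it then holds on a whole neighborhood. Monomials $br^q$ with different $q$ are never related by $\asymp$. Put $\vartheta=r\,d/dr$. The next lemma is a special case of the preparation theorem [10].

**Lemma 2.** *Every $a\in K\langle r\rangle\setminus K$ has the form $a=c+br^q(1+o(1))$, where $b,c\in K$, $b\ne0$, $q\in\mathbb Q\setminus\{0\}$, and $\vartheta a\asymp br^q$. Hence $\vartheta a\preceq a$, and $\vartheta a\prec1$ if $a\preceq1$.*

**Proof.** A nonzero polynomial in $r$ is $\sim$ one of its monomials. It follows that each nonzero element of the real closure $K\langle r\rangle$ of $K(r)$ is $\sim br^q$ with $q$ rational. Apply this to $\vartheta a$.

Suppose that $q=0$. After rescaling and transfer, one real semialgebraic family would contain, for each $N$, a function on $[1,N]$ with $\frac12\le r\,da/dr\le2$. The supremum of the increments of such functions would be semialgebraic in $N$ and of order $\ln N$, which is impossible.

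So $q\ne0$. Apply the mean value theorem from the end of a neighborhood at which $r^q$ is smaller. It gives $a-c\asymp br^q$ for some $c\in K$, and the lemma follows. $\Box$

Now let $K=H$. For $\mu\in H\langle r\rangle$ consider the derivation $D_\mu=\partial_t+\mu\vartheta$, for which $D_\mu r=\mu r$. We say that $\mu$ is *rising* with *reference* $k\in H$, $k>0$, if its *margin* $w=\mu-k^\dagger$ satisfies

$$w\ge\kappa\,(r/k)^q,\qquad D_\mu a\prec w\ \text{ for all } a\preceq1. \tag{3.3}$$

Here $\kappa\in H$, $\kappa>\mathcal I$, and either $q=0$, $k\in U$, or $q>0$, $k\in L$. *Falling* is defined in the same way, with $w=k^\dagger-\mu\ge\kappa(k/r)^q$ and with $L$ and $U$ exchanged. By Lemma 2, an element larger than a rising one is rising with the same reference. The corresponding statement holds for falling elements.

**Lemma 3.** *Suppose that, with respect to $\prec$, the set $L$ has no maximal element and $U$ has no minimal element. Then $H\langle r\rangle$ can be divided into rising and falling elements so that the references of any rising element and any falling element can be chosen with $k_+\succ k_-$.*

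**Proof.** The substitution $r\mapsto1/r$ exchanges the two notions. We first show that for every $h\in L$ there is $k\in L$, $k\succ h$, such that

$$D_{h^\dagger}a\prec(k/h)^\dagger\quad\text{for all } a\preceq1. \tag{3.4}$$

Replacing $r$ by $r/h$, assume that $h=1$. At points $r\in H$ near the cut,

$$(\partial_ta)(r)=a(r)'-(\vartheta a)(r)\,r^\dagger,$$

and the first term belongs to $\mathcal I$. If some $k\in L$ has $k^2\in U$, then $r^\dagger\preceq k^\dagger$ near the cut, and (3.4) follows from $\vartheta a\prec1$.

Otherwise $L$ is stable under squaring. Let $\vartheta a\asymp br^p$ with $p\ne0$. For large $r\in L$, both $r^{1/2}$ and $r^{3/2}$ lie in a neighborhood on which $|b|r^p\le1$. Hence $(\vartheta a)(r)\preceq r^{-|p|/2}$, and the second term also belongs to $\mathcal I$. In this case any $k\succ1$ in $L$ satisfies (3.4).

If $\mu\le h^\dagger$ for some $h\in L$, then (3.4) and $\vartheta a\prec1$ show that $\mu$ is falling with $q=0$. Symmetrically, $\mu$ is rising with $q=0$ if $\mu\ge h^\dagger$ for some $h\in U$.

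There remains the case $h_-^\dagger<\mu<h_+^\dagger$ for all $h_-\in L$, $h_+\in U$. Then $\mu\notin H$, so $\mu-h^\dagger\sim br^q$ with $q\ne0$ and some positive $h\in H$. By symmetry let $h\in L$, and normalize $h=1$. Then $b>0$, and $k^\dagger\prec\mu$ for all $k\in L$ with $k\succ1$. In particular, $L$ is stable under squaring.

Suppose that $q<0$. Then $b>\mathcal I$, and $s=(\int b)^{1/|q|}$ satisfies $s^\dagger\asymp bs^q$. If $s\in L$ we get $\mu<s^\dagger$, and if $s\in U$ we get $\mu>s^\dagger$. Both are excluded, so $q>0$.

Take $k_1$ from (3.4). For all large $k\in L$ we have $bk^q\ge k_1^\dagger$ and $\mu-k^\dagger\sim br^q$. So (3.3) holds with $\kappa=k_1^\dagger/2$, and $\mu$ is rising with an arbitrarily large reference in $L$.

The relation $k_+\succ k_-$ can therefore be arranged unless both elements come from the last case. But then $L$ is stable under $k\mapsto k^2/h_1$ with $h_1\in L$, and $U$ is stable under $k\mapsto k^2/h_2$ with $h_2\in U$. The element $\sqrt{h_1h_2}$ could belong to neither set. $\Box$

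## 4 THE LEADING TERM OF A TRAJECTORY

In this section $z$ is a curve satisfying the hypotheses of Theorem 2.

**Lemma 4.** *Suppose that $z=O(h)$ for every $h\in H$ with $h\succ1$. Then $z$ has finite length, and $|z-z(\infty)|\le\epsilon$ for some $\epsilon\in H$, $\epsilon\prec1$. Moreover, $|F(z)-c|\le e$ for some $c\in H$ and $e\in\mathcal I$.*

**Proof.** Let $\omega=1+|y|^2$, and let $\zeta$ be the stereographic image of $y$ on the unit sphere. Then $|dy|=\frac12\omega|d\zeta|$, so $y'\in\omega\mathcal I$ for every $y\in H^d$. By (3.1) and Lemma 1 we obtain $\Sigma$, $\Psi$, $\psi$ with $\omega|\Phi|\psi(F)\ge1$.

We claim that there are positive $e\in\mathcal I$ and $\kappa>\mathcal I$ such that

$$\psi(a)\le1/\kappa\quad\text{whenever }\operatorname{dist}(a,\Sigma)\ge e. \tag{4.1}$$

Consider the cut whose lower part consists of the positive elements of $\mathcal I$. For $c\in\Sigma$, Lemma 2 applied to $\Psi(c\pm r)$ gives $r\psi(c\pm r)\le(r/r_0)^q$ near the cut. Here we may take $0<|q|<1$, with $r_0>\mathcal I$ if $q>0$ and $r_0\in\mathcal I$ if $q<0$.

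Put $S=\int r_0$ in the first case and $S=\int_t^\infty r_0$ in the second. In both cases $r_1=r_0S^{-1/(1-q)}$ is integrable and $r_1^{1-q}r_0^q=r_0/S$ is not. Thus $\psi(c\pm r)\le S/r_0$ near the cut. For distances above this neighborhood use the bound $\psi\le N/\operatorname{dist}$. This proves (4.1).

Let $h=(\int\kappa)^{1/6}$, so that eventually $|z|\le h$. At points $y\in M$ with $|y|\le h$ and $\operatorname{dist}(F,\Sigma)\ge e$ we have

$$y'\preceq h'\prec\kappa/h^2\preceq|\Phi|.$$

At these points (3.1) gives $\Gamma(F-a)<0$ on each level $F=a$, and also

$$\Gamma\Psi(F)\le\mathcal I-\tfrac12\psi|\Phi|^2\le\mathcal I-\kappa/(2\omega^2)\le-h'.$$

By the first inequality, $F(z)$ eventually stops crossing the boundary of the $e$-neighborhood of $\Sigma$. By the second it cannot remain outside, since $\Psi$ is bounded and $h\to\infty$. After multiplying $e$ by a real constant we obtain $|E(z)|\le e$, where $E=F-c$ for some $c\in\Sigma$.

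At points with $|E|\le e$, formula (3.1) yields

$$e\,\Gamma(E/e)+\tfrac12|\Phi|^2\le e\,(E(y)/e)'+\tfrac12|y'|^2.$$

The right-hand side is at most $\omega^2i^2$ for some $i\in\mathcal I$. The left-hand side is semialgebraic, so by uniformity one positive $i$ serves for all points. Eventually $|z|\le(\int_t^\infty i)^{-1/4}$, and hence $\omega(z)i$ is bounded by an element $m\in\mathcal I$. We may take $m\succ e$. Along the trajectory,

$$|\dot z|\le\frac{|\dot z|^2}{2m}+\frac m2\le\frac32m-\frac em\,\frac d{dt}\frac Ee.$$

Since $|E/e|\le1$ and $e/m$ decreases, integration by parts bounds the length after time $t$ by $\epsilon=\frac32\int_t^\infty m+2e/m$. $\Box$

**Lemma 5.** *If $z$ is not eventually zero, then $z-a=o(|a|)$ for some nonzero $a\in H^d$.*

**Proof.** Let $U=\{h>0:z=O(h)\}$, and let $L$ consist of the other positive elements of $H$. For $h\in U$, Lemma 4 shows that $z/h$ converges. If some limit is nonzero, we are done. Assume that $z=o(h)$ for all $h\in U$.

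Lemma 4 shows that the cut $(L,U)$ satisfies the hypothesis of Lemma 3. Indeed, for $h\in U$ we have $h\epsilon\in U$ with $\epsilon\prec1$. If $h\in L$ were maximal, then $z/h$ would converge. We derive a contradiction in four steps.

*Step 1: critical levels.* Consider the points $y$ of $M$ over $H\langle r\rangle$ with $|y|=r$. Put

$$\theta=y/r,\qquad \mu=y\cdot\Phi/r^2,\qquad \sigma=|\Phi-\mu y|/r.$$

Along the trajectory, $\mu$ is the derivative of $\ln|z|$ and $\sigma$ is the angular speed. On the sphere $|y|=r$ we have $|dF|\le r\sigma|dy|$. Lemma 1 gives $\Psi$, $\psi$ and levels $\phi_j\in H\langle r\rangle$ such that

$$r^2\sigma\psi(F)\ge1,\qquad \psi(a)\le N/\min_j|a-\phi_j|,\qquad \min_j|F-\phi_j|\le Nr^2\sigma. \tag{4.2}$$

Put $\mu_j=-\vartheta\phi_j/r^2$, and call $\phi_j$ rising or falling according to the type of $\mu_j$. Choose references $k_+\succ k_-$ for the smallest rising and the largest falling $\mu_j$, and use them for all levels. For rising $\phi_i$ and falling $\phi_j$ the margins then satisfy

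$$\mu_i-\mu_j\ge w_i+w_j. \tag{4.3}$$

*Step 2: ordering the levels.* Suppose that a rising $\phi_i$ lies above a falling $\phi_j$. By (4.3), the difference $\Delta=\phi_i-\phi_j$ is a decreasing function of $r$. By Lemma 2, $\Delta\succeq r^2\kappa$ with $\kappa>\mathcal I$. This is impossible if $U$ is empty. Otherwise fix $h\in U$ so close to the cut that $\Delta\ge\Delta(h)\succeq h^2\kappa$ for all such pairs.

Apply Lemma 4 to $z/h$ and use (3.2). The trajectory eventually satisfies

$$|F+\tfrac12h^\dagger|z|^2-c|\le h^2e,\qquad e\in\mathcal I.$$

This confines $F$ to an interval $J\subset H\langle r\rangle$ of length $\prec\Delta$. From each such pair delete the level which is farther from $J$. A deleted level lies outside $J$, and a deletion at most doubles the distance from a point of $J$ to the set of levels. Hence (4.2) remains true on $J$, with a larger $N$.

From now on $F\in J$, where $J$ is the whole field if there were no such pairs. All remaining rising levels lie below all falling ones. Let $\phi^*$ be the midpoint between the two groups. In the *rising zone* $F\le\phi^*$ a nearest level is rising. In the *falling zone* $F\ge\phi^*$ a nearest level is falling. If one group is empty, so is its zone.

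*Step 3: a control function.* Let $\phi_j$ be a level nearest to $F(y)$. The vector $\vartheta y=y+r\vartheta\theta$ is tangent to $M$, and $\vartheta\theta\prec1$ is orthogonal to $y$. Therefore $\vartheta(F(y))=-r^2\mu+o(r^2\sigma)$. Also $\vartheta(F(y)-\phi_j)\preceq r^2\sigma$ by Lemma 2 and (4.2). By uniformity and (3.3), there is a real $A>0$ such that

$$|\mu-\mu_j|\le A\sigma,\qquad D_\mu a\prec w_j+\sigma\ \text{ for all } a\preceq1. \tag{4.4}$$

The tangent vector $\Phi-D_\mu y=(\Phi-\mu y)-rD_\mu\theta$ is orthogonal to $y$. So for a function $g(F,r)$ with partial derivative $g_F\ge0$, formula (3.1) gives

$$\Gamma g\le D_\mu(g(y))-g_F\,r^2\sigma\,(\sigma-|D_\mu\theta|). \tag{4.5}$$

Suppose that $F=\phi^*$, and let $\phi_i$, $\phi_j$ be the two nearest levels. Then

$$w_i+w_j\le\mu_i-\mu_j\preceq|\phi_i-\phi_j|/r^2\preceq\sigma.$$

Hence $D_\mu\theta\prec\sigma$, and (4.5) gives

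$$\Gamma(F-\phi^*)<0\quad\text{where } F=\phi^*. \tag{4.6}$$

Let $\eta=1/(8A)$. Define a function $\Theta\ge0$, continuous in $F\in J$, by prescribing its slope. Where $\phi_j$ is the nearest level, put

$$\Theta_F=\frac1{\eta w_jr^2}\ \text{ if } |F-\phi_j|\le N\eta w_jr^2,\qquad \Theta_F=\psi(F)\ \text{ otherwise}.$$

The total increment is bounded, so $\Theta$ can be chosen bounded. It is semialgebraic and is given by a Nash function on each of finitely many closed pieces. By (4.2), the quantity $s=\Theta_Fr^2\sigma$ satisfies $sw_j\le\sigma/\eta$ and $s\sigma\ge\sigma-\eta w_j$. On each piece, (4.4) and (4.5) now give

$$\Gamma\Theta\le-s\sigma+(1+s)\,o(w_j+\sigma)\le-\tfrac12\sigma+2\eta w_j.$$

Together with (4.4), this shows that

$$\begin{aligned}\mu-k_+^\dagger-2A\,\Gamma\Theta&\ge w_j/2&&\text{in the rising zone},\\ \mu-k_-^\dagger+2A\,\Gamma\Theta&\le-w_j/2&&\text{in the falling zone}.\end{aligned} \tag{4.7}$$

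*Step 4: the contradiction.* Inequalities (4.6) and (4.7) are semialgebraic. They hold on a neighborhood $(h_-,h_+)$ of the cut. Hence they hold along the trajectory at large times when $r=|z|>h_-$, since eventually $|z|<h_+$. Along the trajectory $\Theta$ is locally Lipschitz, and derivatives below are taken almost everywhere. We may assume that $h_-\succ k_\pm$ whenever $k_\pm\in L$. Choose a real $N_0\ge e^{2A\Theta}$.

Suppose that at a sufficiently large time the trajectory is in the rising zone with $r>N_0h_-$. Put $\rho=re^{-2A\Theta}$ and $k=k_+$. By (3.3) and (4.7),

$$(\rho/k)^\dagger\ge\tfrac12\kappa\,(\rho/k)^q \tag{4.8}$$

as long as it stays in that zone with $r>h_-$.

If $h_->0$, then $\rho/h_-$ increases during this time. For $q=0$ this follows from $k\succ h_-$. For $q>0$ it follows from $(h_-/k)^\dagger\prec\kappa(h_-/k)^q$, which holds because the derivative of $(k/h_-)^q$ is integrable. If $h_-=0$, then $\rho/k$ increases. In either case $r$ stays above $h_-$, and by (4.6) the trajectory stays in the rising zone. So (4.8) holds forever. For $q=0$ this contradicts $z=o(k)$. For $q>0$ it makes $(k/\rho)^q$ negative, since $\int\kappa=\infty$.

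Thus at large times $r>N_0h_-$ implies that the trajectory is in the falling zone. There, with $\rho=re^{2A\Theta}$ and $k=k_-$, we have

$$(\rho/k)^\dagger\le-\tfrac12\kappa'(k/\rho)^q$$

for some $\kappa'>\mathcal I$ in $H$. This cannot hold forever. For $q=0$ it would give $z=O(k)$ with $k\in L$, and for $q>0$ it would make $(\rho/k)^q$ negative. Hence $r\le N_0h_-$ at arbitrarily large times.

If $h_->0$, the comparison used above shows that $\rho/h_-$ decreases while $N_0h_-<r\le2N_0^2h_-$. The trajectory cannot cross this band upwards. Therefore $z=O(h_-)$, contrary to $h_-\in L$. If $h_-=0$, then $z$ vanishes at a large time, and $\rho/k$ decreases wherever it is positive. Then $z$ is eventually zero, contrary to the hypothesis. $\Box$

## 5 ABSENCE OF OSCILLATION

**Proof of Theorem 2.** Suppose that $z\notin H^d$. We construct an extension of $H$ forbidden by Theorem A. For positive $\delta\in H$ put

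$$B_\delta=\{y\in H^d:z-y=o(\delta)\},\qquad \mathcal D=\{\delta:B_\delta\ne\emptyset\}.$$

Below, $\delta$ ranges over $\mathcal D$. The sets $B_\delta$ are nested, convex, and equal to the products of their coordinate projections. By (3.2) and Lemma 5, every $z-a$ with $a\in H^d$ has a leading term. Hence $\mathcal D$ is nonempty and has no $\prec$-minimal element, and $\bigcap B_\delta=\emptyset$.

*Step 1: approximate solutions.* Each $B_\delta$ contains a point $y\in M$ with

$$\Phi(y)-y'\in\delta\mathcal I. \tag{5.1}$$

Indeed, by (3.2) we may assume that $\delta=1$ and $z\to0$. By Lemma 4, $z$ has finite length and $|z|\le\epsilon\prec1$. So the infimum of $|\Phi|$ over the points of $M$ with $|y|\le\epsilon$ is integrable. At a point which almost attains it, both $\Phi(y)$ and $y'$ belong to $\mathcal I$.

*Step 2: an immediate extension.* Let $S$ be a semialgebraic set of least dimension $k$ which meets every $B_\delta$. Then $k\ge1$. Decompose $S$ into lower-dimensional sets and Nash graphs with bounded derivatives over coordinate $k$-planes. One of the graphs meets every $B_\delta$. So we may assume that $S=\{s(x):x\in O\}$, where $O\subset H^k$ is open, $x$ consists of $k$ coordinates of $s(x)$, and the Jacobian $s_x$ is bounded. Let $\hat B_\delta$ be the projection of $B_\delta$ to $H^k$.

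A closed semialgebraic set $Z\supseteq\partial O$ of dimension less than $k$ misses $\hat B_\delta$ for small $\delta$. Otherwise, for each $\delta$, move along a segment from a point $x$ with $s(x)\in B_\delta$ towards $Z\cap\hat B_\delta$, and stop on first reaching $Z$. The limit of $s$ lies in $B_\delta$ and in the part of the closure of $S$ over $Z$. This part has dimension less than $k$, which contradicts minimality.

Consequently $s(\hat B_\delta)\subset B_\delta$ for small $\delta$. Also, every semialgebraic subset of $H^k$ either contains or misses $\hat B_\delta$ for small $\delta$. The germs of semialgebraic functions along the sets $\hat B_\delta$ therefore form a real closed field $K$ of transcendence degree $k$ over $H$.

This extension is immediate. It suffices to treat a nonzero polynomial $a$, by induction on its degree. On some $\hat B_\delta$ it has no zeros, and each of its nonzero partial derivatives is $\sim$ a constant. Let $\ell$ be the largest absolute value of these constants. Take $\delta_1\prec\delta$ in $\mathcal D$ and $x_0\in\hat B_{\delta_1}$. Changing one coordinate of $x_0$ by $\pm\delta_1$ does not change the sign of $a$, so $a(x_0)\succeq\ell\delta_1$. Hence $a\sim a(x_0)$ on $\hat B_{\delta_1}$, as required.

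Thus each $a\in K$ and its partial derivatives have constant orders of magnitude on a small $\hat B_\delta$. The mean value theorem gives

$$\delta\,\nabla a\preceq a\quad\text{for all small }\delta. \tag{5.2}$$

*Step 3: normal coordinates.* By (5.2), a change of variables (3.2) allows us to assume that $B_1=\{y\prec1\}$, and that $s$ and its first two derivatives are bounded on $|x|\le1$. Let the columns of $Q(x)$ be the orthonormal basis of the normal space of $S$ obtained from the graph representation by the Gram–Schmidt process. Then $Q$ and $Q_x$ are bounded.

For $\delta\le1$ choose a point $y_\delta$ satisfying (5.1). Taking a nearest point of $S$, write

$$y_\delta=s(x_\delta)+Q(x_\delta)\zeta_\delta,\qquad x_\delta\in\hat B_\delta,\quad \zeta_\delta\prec\delta.$$

Put $\nu=Q^\top\partial_ts$. On the set of pairs $(x,\zeta)$ with $y=s+Q\zeta\in M$, define

$$f=F(y)+\nu\cdot\zeta,\qquad \alpha=(s_x+Q_x\zeta)^\top\Phi-\nu_x^\top\zeta,\qquad \beta=Q^\top\Phi-\nu.$$

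By (3.1), $-df=\alpha\cdot dx+\beta\cdot d\zeta$ along curves in this set.

At $x=x_\delta$ the quantities $\partial_ts=s(x)'-s_xx'$ and $\partial_ts_x=s_x(x)'-s_{xx}x'$ belong to $\mathcal I$. So do $\nu_x$, $Q(x)'$ and $y_\delta'$. From (5.1) we therefore obtain, at $(x_\delta,\zeta_\delta)$,

$$\beta=\zeta_\delta'+\delta\mathcal I,\qquad x_\delta'=\Pi(x_\delta,\alpha)+\delta\mathcal I, \tag{5.3}$$

where $\Pi(x,\alpha)=(s_x^\top s_x)^{-1}(\alpha-s_x^\top\partial_ts)$. The linear part of $\Pi$ in $\alpha$ is bounded.

*Step 4: the reduced equation.* We show that there is $c\in K^k$ such that, for every $\delta_1\in\mathcal D$,

$$c(x)-x'\in\delta_1\mathcal I\quad\text{for all } x \text{ in some } \hat B_\delta. \tag{5.4}$$

After restricting $\delta$ to a coinitial subset of $\mathcal D$, one of two cases occurs.

(i) We have $|\zeta_\delta|\le\rho$ for a fixed $\rho\ge0$, $\rho\notin\mathcal D$. Put $K_1=K$, and consider the fibers $|\zeta|\le\rho$ over the points $x$. If $\rho>0$, add $\frac12\rho^\dagger|\zeta|^2$ to $f$ and put $e=|\beta-\rho^\dagger\zeta|$. If $\rho=0$, put $e=0$.

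(ii) The norms $r_\delta=|\zeta_\delta|$ tend to the cut with upper part $\mathcal D$. Since $K$ is immediate, this cut determines a cut of $K$. Put $K_1=K\langle r\rangle$. Its elements are germs of functions of $(x,r)$. Each nonzero one is within a factor 2 of a monomial $br^q$, $b\in H$, on the product of some $\hat B_\delta$ and some neighborhood of the cut. So (5.2) holds in $K_1$ for derivatives in $x$. Consider the fibers $|\zeta|=r$ over the points $(x,r)$. Put $\rho=r$, and let $e$ be the norm of the component of $\beta$ orthogonal to $\zeta$.

In both cases $\rho\prec\delta$ for all $\delta$, and $|df|\le e|d\zeta|$ along the fibers. For $\rho>0$ we have $\zeta'=\rho^\dagger\zeta+\rho(\zeta/\rho)'$. So (5.3) shows that $e\in\delta\mathcal I$ at $(x_\delta,\zeta_\delta)$.

Lemma 1 gives finitely many $\phi_j\in K_1$ with $\min_j|f-\phi_j|\preceq\rho e$ on the fiber over $K_1$. For $\rho=0$ this is trivial, as the fiber has at most one point. A point $\zeta$ of this fiber is itself a germ of a function of $x$, or of $(x,r)$. Differentiate $f$ along it with respect to $x$. By (5.2), the derivatives of $\zeta$ are $\prec1$, and those of $f-\phi_j$ are $o(e)$ for the nearest $\phi_j$. It follows that

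$$\min_j|\alpha+\nabla_x\phi_j|\le e.$$

This first-order statement then holds on all fibers over a small neighborhood. By (5.3), for one index $j$ and coinitially many $\delta$,

$$x_\delta'=p+\delta\mathcal I,\qquad p=\Pi(x,-\nabla_x\phi_j)\in K_1^k,$$

where $p$ is evaluated at $x_\delta$ or at $(x_\delta,r_\delta)$.

In case (i) let $c=p$. In case (ii) let the coordinates of $c\in K^k$ be the constant terms of the coordinates of $p$ given by Lemma 2. For each $\ell\in K^k$ we have $c-\ell\preceq p-\ell$, because a monomial with $q\ne0$ cannot cancel an element of $K$.

Given $\delta_1$, take $a\in\hat B_{\delta_1}$ and $\ell(x)=a'+\delta_1^\dagger(x-a)$. Then $x'-\ell(x)\in\delta_1\mathcal I$ for all $x\in\hat B_{\delta_1}$. Hence $p-\ell$, and with it $c-\ell$, takes values in $\delta_1\mathcal I$ at our points for small $\delta$. Since $c-\ell$ has constant order of magnitude on a small $\hat B_\delta$, we obtain (5.4).

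*Step 5: conclusion.* Define a derivation of $K$, extending that of $H$, by $Da=\partial_ta+\nabla a\cdot c$. For $a\preceq1$, relations (5.2) and (5.4) give

$$(Da)(x)=a(x)'+\nabla a(x)\cdot(c(x)-x')\in\mathcal I$$

on a small $\hat B_\delta$. Thus $Da$ is dominated by an element of $\mathcal I$.

Every nonzero $a\prec1$ in $K$ has the form $a_0u$ with $a_0\in H$ and $u\sim1$. Since $a_0^\dagger\notin\mathcal I$, we get $Da/a=a_0^\dagger+Du/u\sim a_0^\dagger$, that is, $Da\sim a_0'$. So $K$ is asymptotic, because $H$ is. It is a proper immediate extension of $H$ of finite transcendence degree, hence differentially algebraic. This contradicts Theorem A. $\Box$

## 6 NON-LOCAL CONVERGENCE ANALYSIS

**Proof of Theorem 1.** Let $[0,T)$ be the maximal interval on which the solution exists with $V\in\mathbb S^n_{++}$. Define $W$ by $\dot W=-\frac12XW$, $W(0)=2V_0^{1/2}$. This matrix is invertible, and $V=\frac14WW^\top$. The last equation of (2.3) gives

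$$\tfrac14WW^\top+\mathcal A^*u-C=e^{-\tau t}Y_0. \tag{6.1}$$

If $\gamma>0$, then $z=(\sqrt\gamma\,u,W)$ satisfies (2.4) with $F=-b^\top u$ and the constraints (6.1). If $\gamma=0$, take $z=W$ and $F=\frac14\langle X_*,WW^\top\rangle$, and project (6.1) onto $\ker\mathcal A$. In both cases the constraint gradients are independent, because $XW=0$ implies $X=0$.

If $T=\infty$, we keep the time $t$ and put $\chi=1$. If $T<\infty$, we use the new time $s=1/(T-t)$ and put $\chi=dt/ds=s^{-2}$. Primes denote derivatives in the chosen time. The change of time multiplies $F$ by $\chi$, and both $\chi$ and $e^{-\tau t}$ belong to $H$. By Theorem 2, the entries of $W$, and hence those of $u$, $V$ and $X$, belong to $H$.

Since $H$ is real closed, $V=Q\operatorname{diag}(\lambda_i)Q^\top$ with positive $\lambda_i\in H$ and an orthogonal matrix $Q$ over $H$. The entries of $Q$ are bounded, so those of $\Omega=Q^\top Q'$ are integrable. This is the required bound on the rotation. In the basis $Q$, the equation $V'=-\chi V\circ X$ becomes

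$$\chi(Q^\top XQ)_{ii}=-\lambda_i^\dagger,\qquad \chi(Q^\top XQ)_{ij}=2\Omega_{ij}\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}\in\mathcal I\quad(i\ne j). \tag{6.2}$$

For a feasible point $\hat u$ of (2.2) with slack $\hat V=C-\mathcal A^*\hat u$, put

$$\bar u=e^{-\tau t}u_0+(1-e^{-\tau t})\hat u,\qquad Z=e^{-\tau t}V_0+(1-e^{-\tau t})\hat V,\qquad p_i=(Q^\top ZQ)_{ii}.$$

The $p_i$ are positive and bounded, and $V-Z=\mathcal A^*(\bar u-u)$ by (6.1). Hence

$$\langle X,V\rangle=\langle X,Z\rangle+(b-\gamma\dot u)^\top(\bar u-u).$$

Introduce the function $P=\operatorname{tr}V+\frac\gamma2|u-\bar u|^2$. The last identity and (6.2) give

$$P'+\chi\,b^\top(\bar u-u)=\sum_ip_i\lambda_i^\dagger+\gamma\,\bar u'^{\,\top}(\bar u-u)+\mathcal I. \tag{6.3}$$

First take $\hat u=u_*$. By complementarity,

$$b^\top(\bar u-u)=\langle X_*,V-Z\rangle\ge-e^{-\tau t}\langle X_*,V_0\rangle, \tag{6.4}$$

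and $\chi e^{-\tau t}\in\mathcal I$.

Suppose that $P\to\infty$. Since $\lambda_i\le P$, we have $\lambda_i^\dagger\le P^\dagger+\mathcal I$. Then (6.3) gives $P'\le NP^\dagger+\sqrt P\,\mathcal I$. Dividing by $P$, we find $P^\dagger\in\mathcal I$, a contradiction. So $V$ is bounded, and by (6.1) so is $u$. Both have limits $V_\infty$, $u_\infty$.

It follows that each $-\lambda_i^\dagger$ is bounded below by an element of $\mathcal I$. Moreover, for every feasible $\hat u$, (6.3) reduces to

$$\chi\,b^\top(\bar u-u)+\sum_ip_i(-\lambda_i^\dagger)\in\mathcal I. \tag{6.5}$$

For $\hat u=u_*$ every term of (6.5) is bounded below by an element of $\mathcal I$, by (6.4). Therefore

$$\chi\,b^\top(\bar u-u)\in\mathcal I,\qquad p_i\lambda_i^\dagger\in\mathcal I. \tag{6.6}$$

If $T<\infty$, then $Z(T)$ is positive definite, so $p_i\asymp1$ and $\lambda_i^\dagger\in\mathcal I$. Then $V_\infty$ is positive definite and the solution continues beyond $T$. This contradiction proves statement 1, and from now on $\chi=1$.

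By (6.6), $b^\top(u_*-u)\in\mathcal I$. An integrable element of $H$ is $o(1/t)$, which proves statement 4. By (6.1), $V_\infty=C-\mathcal A^*u_\infty$, so $u_\infty$ is feasible and optimal.

If $\lambda_i\to0$, then $\lambda_i^\dagger\notin\mathcal I$, and (6.6) forces $p_i\to0$. Thus $\ker V_\infty$ is contained in the kernel of $C-\mathcal A^*u_*$. Since $u_*$ was an arbitrary optimal point, $u_\infty$ lies in the relative interior of the optimal set. This proves statement 2.

Finally, take a strictly feasible $\hat u$ in (6.5). Now $p_i\asymp1$, the first term is bounded, and each $-\lambda_i^\dagger$ has a nonnegative lower limit. Hence all $-\lambda_i^\dagger$ are bounded and have nonnegative limits. By (6.2), $X$ converges to a matrix $X_\infty\in\mathbb S^n_+$. The germs $b-\mathcal AX=\gamma u'$ and $\langle X,V\rangle=-(\operatorname{tr}V)'$ belong to $\mathcal I$ and so tend to zero. Therefore $\mathcal AX_\infty=b$ and $\langle X_\infty,V_\infty\rangle=0$, which proves statement 3. $\Box$
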